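# On the worst-case convergence rate of Error Reduction for phase retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

For phase retrieval with an injective matrix $A\in\mathbb C^{m\times d}$ and nonnegative measurements $y$, the smallest squared step among $T$ iterations of Error Reduction is known to be $\mathcal O(1/T)$. Under the same assumptions, we show that the path travelled after the first step has length at most $10m9^m\|y\|/\sigma_d(A)$. This gives an explicit rate $T^{-2}$ for all matrices, noise levels and initial guesses. In each fixed dimension $d$, the constant in this rate can be made polynomial in $m$ at the cost of logarithmic factors in $T$. We also prove lower bounds. For $m\ge 2d$ proportional to $d\ge29$, they show that the normalized worst-case rate is of order $\min\{T^{-1},e^{\Theta(d)}T^{-2}\}$, even without noise.

## 1 Introduction

In phase retrieval, a vector $x\in\mathbb C^d$ is sought from the data

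$$y=|Ax|+\nu, \tag{1}$$

where $A\in\mathbb C^{m\times d}$ is known, the modulus is taken entrywise and $\nu\in\mathbb R^m$ is noise. The model underlies diffraction imaging and ptychography. Two standard solvers are Error Reduction (ER) [1, 2] and Amplitude Flow (AF) [3, 4]. Both decrease the loss

$$\mathcal L_2(z)=\big\||Az|-y\big\|^2 .$$

For Gaussian and coded diffraction measurements, ER converges linearly near the solution [5, 6]. For an arbitrary injective matrix and an arbitrary starting point, Melnyk [7] bounded the smallest of the first $T$ squared steps by $\mathcal L_2(z^0)/(T\sigma_d^2(A))$.

A second line of work uses the Łojasiewicz inequality. It gives convergence of the ER iterates for subanalytic priors [8, 9], and finite length for Fourier measurements with convex semialgebraic priors [10]. Finite length implies the rate $o(T^{-2})$ on each single instance, as Josz [11] observed for the gradient method on smooth definable functions. These results contain unspecified quantities that depend on the instance. They do not say how many iterations suffice for all problems of a given size.

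This paper answers that question. We improve the bound of [7] to an explicit bound of order $T^{-2}$, and we show that both the exponent and the exponential growth of the constant are necessary. To our knowledge, neither statement was known for ER.

The upper bounds adapt the talweg method of D'Acunto and Kurdyka [12], who bounded the length of continuous gradient trajectories of polynomials, and the quantitative Sard theorem of Yomdin [13]. Here the iteration is discrete with a fixed step, and the loss is neither smooth nor polynomial. The lower bounds are inspired by Nesterov's Chebyshev–Rosenbrock function, see [14]. One of them uses the squaring linkage made of three Peaucellier inversors, as in Kapovich and Millson [15].

Section 2 recalls the algorithms and some classical tools. The results are stated in Section 3 and proved in Section 4, and Section 5 concludes.

## 2 Notation and Preliminaries

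### 2.1 Definitions

We write $[a]=\{1,\dots,a\}$ and $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm, and $\circ$ for the entrywise product. Scalar functions act entrywise on vectors. We set $\operatorname{sgn}\alpha=\alpha/|\alpha|$ for $\alpha\ne0$ and $\operatorname{sgn}0=0$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Throughout, **$A$ is injective and $y\neq0$ has nonnegative entries**. The smallest singular value of $A$ is $\sigma_d(A)$, and $P=AA^\dagger$ is the orthogonal projection onto $\operatorname{im}(A)$. Nonnegativity is already needed for Theorem 1 below, since $A=1$, $y=-1$, $z^0=1$ give the iterates $(-1)^t$.

### 2.2 Error Reduction and Amplitude Flow

Put $w(z)=y\circ\operatorname{sgn}(Az)$. The two algorithms are

$$z^{t+1}=A^\dagger w(z^t), \tag{ER}$$

$$z^{t+1}=z^t-\mu_tA^*\big(Az^t-w(z^t)\big). \tag{AF}$$

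They coincide if $A^*A=I$ and $\mu_t=1$. Our starting point is the following result.

**Theorem 1** ([7, Theorem 3]). *Along the iterates of ER, the loss does not increase, $\|z^{t+1}-z^t\|\to0$, and for $T\ge1$*

$$\min_{0\le t<T}\|z^{t+1}-z^t\|^2\le\frac{\mathcal L_2(z^0)}{T\sigma_d^2(A)}.$$

### 2.3 Classical tools

Besides Sard's theorem and the area formula, we use three facts.

* **Bézout's theorem.** The number of nondegenerate solutions of $a$ polynomial equations in $a$ unknowns is at most the product of the degrees.
* **Milnor's bounds** [16]. The common zero set in $\mathbb R^a$ of polynomials of degree at most $2$ has at most $3^a$ connected components. A set $\{p_1\ge0,\dots,p_j\ge0\}\subset\mathbb R^a$ has at most $(2+\sum_l\deg p_l)^a$ connected components.
* **Newman's theorem** [17]. For even $N\ge6$ there is a quotient $R_N$ of two even polynomials of degree at most $N$, with denominator positive on $\mathbb R$, such that $\big||s|-R_N(s)\big|\le3e^{-\sqrt N}$ for $s\in[-1,1]$.

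## 3 Results

Let $K_m=10m9^m$. The main result has the same assumptions as Theorem 1.

**Theorem 2.** *Let $A$ be injective, $y\ge0$ and $z^0\in\mathbb C^d$. The iterates of ER converge, and*

$$\sum_{t=1}^\infty\|z^{t+1}-z^t\|\le\frac{K_m\|y\|}{\sigma_d(A)}. \tag{2}$$

*For every $T\ge1$,*

$$\min_{t\in[T]}\|z^{t+1}-z^t\|^2\le\frac1{\sigma_d^2(A)}\min\left\{\frac{\mathcal L_2(z^1)}{T},\ \frac{K_m^2\|y\|^2}{T^2},\ \frac{\big(Cm\log^2(2mT)\big)^{4d}\|y\|^2}{T^2}\right\}. \tag{3}$$

*Here $\mathcal L_2(z^1)\le\min\{\mathcal L_2(z^0),\|y\|^2\}$.*

The first term in (3) is Theorem 1 started at $z^1$. The other two are new, and the third is intended for strongly oversampled problems. Like Theorem 1, the result concerns the steps and does not assert recovery of $x$.

The second term is guaranteed to improve on the first only for exponentially large $T$. The next theorem shows that this is a property of the algorithm.

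**Theorem 3.** *Let $n,T\ge1$, $d\ge26n+3$ and $m\ge d+14n+2$ be integers. There are $A\in\mathbb C^{m\times d}$ with $A^*A=I$, noiseless data $y=|Ax|\ne0$ and an initial guess $z^0$ such that the iterates of ER satisfy*

$$\min_{0\le t\le T}\|z^{t+1}-z^t\|^2\ge c\max\left\{\frac{\mathcal L_2(z^0)}T,\ \|y\|^2\min\Big\{\frac1T,\frac{3^n}{T^2}\Big\}\right\}.$$

The instance depends on $T$. The first term shows that $\|y\|^2$ cannot be replaced by $\mathcal L_2(z^0)$ in the $T^{-2}$ bounds, even for fixed $m$ and $d$.

To compare the two theorems, define the worst-case rate

$$\mathcal R(m,d,T)=\sup_{A,y,z^0}\ \frac{\sigma_d^2(A)}{\|y\|^2}\min_{0\le t\le T}\|z^{t+1}-z^t\|^2 ,$$

where the supremum is over all ER instances with injective $A\in\mathbb C^{m\times d}$ and $0\ne y\ge0$.

**Corollary 4.** *For $d\ge29$, $m\ge2d$ and all $T\ge1$,*

$$c\min\Big\{\frac1T,\frac{3^{d/26}}{T^2}\Big\}\le\mathcal R(m,d,T)\le\min\Big\{\frac1T,\frac{100m^281^m}{T^2}\Big\}.$$

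Thus, for $m\geq 2d$ proportional to $d$, the worst-case rate changes from $T^{-1}$ to $T^{-2}$ after $e^{\Theta(d)}$ iterations.

One might hope for a $T^{-2}$ bound whose constant depends on $d$ alone. When noise is allowed, there is none. As in the third term of (3), the constant must contain a power of $m$ with exponent linear in $d$.

**Theorem 5.** *For $d\ge3$ and $m\ge6d$,*

$$\liminf_{T\to\infty}T^2\,\mathcal R(m,d,T)\ge\frac cd\Big(\frac m{4d}\Big)^{2d-4}.$$

Finally, the proof of (2) also covers AF.

**Corollary 6.** *Let $A$ be injective, $y\ge0$ and $0<\mu_t\le\|A\|^{-2}$. For every $z^0$, the iterates of AF satisfy*

$$\sum_{t=0}^\infty\|z^{t+1}-z^t\|\le\frac{K_m\max\{\|y\|,\mathcal L_2(z^0)^{1/2}\}}{\sigma_d(A)}.$$

## 4 Proofs

### 4.1 Two lemmas

Let $\delta(z)=\|Pw(z)-Az\|$. For all $z,z'$ we have $\sum_ky_k|(Az')_k|\ge\operatorname{Re}\,w(z)^*Az'$, with equality if $z'=z$. This gives the standard majorization (compare [10])

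$$\mathcal L_2(z')\le\|Az'-Pw(z)\|^2+\|y\|^2-\|Pw(z)\|^2,\quad\text{with equality if }z'=z. \tag{4}$$

For ER, the number $\delta_t:=\delta(z^t)$ equals $\|A(z^{t+1}-z^t)\|$. Hence

$$\sigma_d(A)\|z^{t+1}-z^t\|\le\delta_t,\qquad \mathcal L_2(z^{t+1})\le\mathcal L_2(z^t)-\delta_t^2\le\|y\|^2. \tag{5}$$

For a smooth function $f:\mathbb T^n\to\mathbb R$, define

$$\chi_f(r)=\min\{\|\nabla f(\theta)\|:f(\theta)=r\},$$

with $\chi_f(r)=\infty$ if the level set is empty. This function is lower semicontinuous. The first lemma is a version of the estimate in [12]. We prove it to obtain the constants.

**Lemma 7.** *Let $f=p/q$, where $p,q$ are real polynomials of degree at most $D$ in $\cos\theta_k,\sin\theta_k$, $k\in[n]$, and $q>0$ on $\mathbb T^n$. Then*

$$\int_{\mathbb R}\frac{dr}{\chi_f(r)}\le\pi n(2E)^n\quad\text{with }E=5D+1.$$

*If $q=1$ and $D=2$, one may take $E=4$.*

*Proof.* For $a\in\mathbb R^{2n}$, put

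$$W_a=\|\nabla f\|^2+\sum_{k}(a_k\cos\theta_k+a_{n+k}\sin\theta_k),\qquad \Xi_a(\theta,\lambda)=\nabla W_a(\theta)-\lambda\nabla f(\theta).$$

The derivative of $\Xi_a$ with respect to $a$ is surjective. By the parametric form of Sard's theorem, $0$ is a regular value of $\Xi_a$ for almost every $a$. Fix such an $a$. Then $\mathcal C=\Xi_a^{-1}(0)$ is a smooth curve in $\mathbb T^n\times\mathbb R$.

The entries of $q^5\Xi_a$ are polynomials of degree at most $E$ in $\cos\theta$, $\sin\theta$ and $\lambda$. Almost every $s$ is a regular value of $\theta_k$ restricted to $\mathcal C$. For such $s$, the points of $\mathcal C\cap\{\theta_k=s\}$ are nondegenerate solutions of these $n$ equations together with the $n-1$ equations $\cos^2\theta_j+\sin^2\theta_j=1$, $j\ne k$. The system has $2n-1$ unknowns, so there are at most $2^{n-1}E^n$ such points. By the area formula,

$$\int_{\mathcal C}\|d\theta\|\le\sum_{k=1}^n\int_{\mathcal C}|d\theta_k|\le\pi n(2E)^n .$$

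Let $r$ be a regular value in the range of $f$. A minimizer of $W_a$ on $\{f=r\}$ lies on $\mathcal C$ for a suitable multiplier $\lambda$. At this point, $\|\nabla f\|^2\le\chi_f(r)^2+2\|a\|_1$. The area formula now gives

$$\int_{\mathbb R}\frac{dr}{\sqrt{\chi_f(r)^2+2\|a\|_1}}\le\int_{\mathcal C\cap\{\nabla f\ne0\}}\frac{|df|}{\|\nabla f\|}\le\int_{\mathcal C}\|d\theta\| .$$

Let $a\to0$ and apply Fatou's lemma. $\square$

The second lemma passes to the nonsmooth loss. It controls a whole interval of loss values, which is what a discrete iteration requires.

**Lemma 8.** *Let $\|y\|=1$. There is a measurable function $\psi:[0,\infty)\to[0,\infty]$ with the following properties.*

*(i) $\int_0^\ell\psi(r)\,dr\le K_m\max\{1,\sqrt\ell\}$ for all $\ell\ge0$.*

*(ii) If $\delta(z)>0$, then $\psi\ge1/\delta(z)$ on the interval $\big(\mathcal L_2(z)-\delta(z)^2,\ \mathcal L_2(z)\big)$.*

*Proof.* For a nonempty set $J\subset[m]$ and $\theta\in\mathbb T^{J}$, let $w_\theta$ have entries $y_ke^{i\theta_k}$ for $k\in J$ and zeros elsewhere. Put

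$$f_J(\theta)=1-\|Pw_\theta\|^2\in[0,1].$$

The critical set of $f_J$ is defined by quadratic equations in $\mathbb R^{2|J|}$. By Sard's theorem, $f_J$ is constant on each of its components. So $f_J$ has at most $9^{|J|}$ critical values. Let $c_J(r)$ be the largest one not exceeding $r$, or $-\infty$ if there is none. Define

$$\psi(r)=\sum_J\Big(\frac3{\chi_{f_J}(r)}+\frac1{\sqrt{r-c_J(r)}}\Big).$$

Apply Lemma 7 to the first term. Integrate the second between consecutive critical values and use the Cauchy–Schwarz inequality. This yields

$$\int_0^\ell\psi\le\sum_J\big(3\pi|J|8^{|J|}+2\cdot3^{|J|}\sqrt\ell\big)\le24\pi m9^{m-1}+2\cdot4^m\sqrt\ell,$$

which implies (i).

For (ii), let $\delta=\delta(z)>0$. Let $J$ be the support of $Az$, which is nonempty, and choose $\theta$ with $w_\theta=w(z)=:w$. By (4), $f_J(\theta)=\mathcal L_2(z)-\delta^2$. Since $\overline{(Az)_k}w_k$ is real,

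$$\partial_kf_J(\theta)=2\operatorname{Im}\big(\overline{(Pw)_k}w_k\big)=2\operatorname{Im}\big(\overline{(Pw-Az)_k}w_k\big).$$

Therefore $\|\nabla f_J(\theta)\|\le2\delta$. At every point $\vartheta$, the Hessian satisfies

$$\xi^T\nabla^2f_J(\vartheta)\xi=-2\Big\|\sum_{k\in J}\xi_kP\,\partial_kw_\vartheta\Big\|^2+2\sum_{k\in J}\xi_k^2\operatorname{Re}\big(\overline{(Pw_\vartheta)_k}(w_\vartheta)_k\big)\le2\|\xi\|^2 .$$

Follow the ascending gradient flow of $f_J$ from $\theta$. Along it, $\|\nabla f_J\|^2-4f_J$ does not increase, and $f_J$ tends to a critical value $c_*\ge f_J(\theta)$.

Let $f_J(\theta)<r<f_J(\theta)+\delta^2$. If $r<c_*$, the flow meets the level $r$, so $\chi_{f_J}(r)^2\le4\delta^2+4\delta^2\le 9\delta^2$. If $r\ge c_*$, then $r-c_J(r)<\delta^2$. In both cases $\psi(r)\ge1/\delta$. $\square$

### 4.2 Proofs of Theorem 2 and the corollaries

*Proof of Theorem 2.* Scaling $y$ and $z^0$ together, we may assume $\|y\|=1$. The last assertion and the first bound in (3) follow from (5).

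By (5), the intervals $I_t=(\mathcal L_2(z^t)-\delta_t^2,\mathcal L_2(z^t))$, $t\ge1$, are disjoint subsets of $[0,1]$. Lemma 8 gives

$$\sum_{t\ge1}\delta_t\le\sum_{t\ge1}\int_{I_t}\psi\le K_m .$$

This proves (2), the convergence of the iterates and the second bound in (3).

For the third bound, fix $s\in(0,1]$. We count the indices $t\ge1$ with $s/2<\delta_t\le s$. Identify $\operatorname{im}(A)$ isometrically with $\mathbb R^{2d}$. For $u\in\operatorname{im}(A)$, put

$$F(u)=\||u|-y\|^2,\qquad f(u)=\|u\|^2+1-8\sum_{k=1}^my_kR_N(|u_k|/4).$$

Choose an even $N$ with $6\le N\le C\log^2(2m/s)$ and $24\sqrt m\,e^{-\sqrt N}\le s^2$. Then $|f-F|\le s^2$ for $\|u\|\le4$. Since $R_N$ is even, $f$ is a quotient of polynomials on $\mathbb R^{2d}$ of degree at most $D=mN+2$, with positive denominator.

Consider the set

$$X=\{u:\|u\|\le4,\ \|\nabla f(u)\|\le12s\}.$$

It is defined by two polynomial inequalities of total degree at most $4D+2$. So $f(X)$ is a union of at most $(4D+4)^{2d}$ intervals. For $\tilde f(\theta)=f(4\cos\theta)$ on $\mathbb T^{2d}$ we have $\chi_{\tilde f}\le48s$ on $f(X)$. By Lemma 7, the measure of $f(X)$ is at most $s(CD)^{2d}$.

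Let $t$ be one of the indices to be counted, and put $u=Az^t$. Then $\|u\|\le1$, and (4) gives

$$F(u+v)\le F(u)+2s\|v\|+\|v\|^2\quad\text{for all }v\in\operatorname{im}(A).$$

Let $v$ maximize $f(u+v)-2\|v\|^2$ over $\|v\|\le3s$. This function is at least $F(u)-s^2$ at the origin and at most $F(u)-2s^2$ on the boundary. So $v$ is an interior point and $\nabla f(u+v)=4v$. It follows that

$$u+v\in X,\qquad F(u)-s^2\le f(u+v)\le F(u)+16s^2 .$$

Thus $\mathcal L_2(z^t)$ lies within $16s^2$ of $f(X)$. By (5), the loss values at the counted indices are $s^2/4$-separated. Comparing measures, their number is at most

$$4s^{-2}\big(s(CD)^{2d}+34s^2(4D+4)^{2d}\big)\le(CD)^{2d}/s.$$

We have $\delta_t\le1$ for $t\ge1$. Summing over $s=1,\frac12,\frac14,\dots$ gives, for $\epsilon\in(0,1)$,

$$\#\{t\ge1:\delta_t>\epsilon\}\le\big(Cm\log^2(2m/\epsilon)\big)^{2d}/\epsilon .$$

Take $\epsilon=2K/T$ with $K=(Cm\log^2(2mT))^{2d}\ge1$. If $\epsilon<1$, at most $T/2$ indices have $\delta_t>\epsilon$. If $\epsilon\ge1$, there are none. Hence $\min_{t\in[T]}\delta_t\le2K/T$, which completes the proof. $\square$

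*Proof of Corollary 4.* Combine (3) with Theorem 3 for $n=\lfloor(d-3)/26\rfloor$. $\square$

*Proof of Corollary 6.* Assume $\|y\|=1$. Write $\delta_t=\delta(z^t)$ and

$$g^t=A^*(Az^t-w(z^t))=A^*(Az^t-Pw(z^t)).$$

Then $\sigma_d(A)\delta_t\le\|g^t\|\le\|A\|\delta_t$, so $\mu_t\|g^t\|^2\le\delta_t^2$. Inequality (4) gives $\mathcal L_2(z^{t+1})\le\mathcal L_2(z^t)-\mu_t\|g^t\|^2$.

Hence the intervals $I_t=(\mathcal L_2(z^t)-\mu_t\|g^t\|^2,\mathcal L_2(z^t))$ are disjoint subsets of $[0,\mathcal L_2(z^0)]$. If $\delta_t>0$, Lemma 8(ii) yields

$$\int_{I_t}\psi\ge\mu_t\|g^t\|^2/\delta_t\ge\sigma_d(A)\|z^{t+1}-z^t\| .$$

Sum over $t$ and use Lemma 8(i). $\square$

### 4.3 Proof of Theorem 3

We build a chain of $n$ mechanisms, each of which doubles an angle. A weak force turns the first angle, so the last one has to turn $2^n$ times as far. The next lemma provides one mechanism.

**Lemma 9.** *There are an affine map $\rho:\mathbb C\times\mathbb C^{13}\to\mathbb C^7$ with real coefficients, a smooth map $\Gamma:\mathbb R\to\mathbb R^{13}$ and a constant $\varepsilon_*>0$ with the following properties. The map $e^{i\Gamma}$ is $2\pi$-periodic, and $\Gamma_{13}(\theta)=2\theta$. If $\varepsilon=\phi-\Gamma(\theta)$ has norm at most $\varepsilon_*$, then $\mathcal E(\theta,\phi)=\frac12\|\rho(e^{i\theta},e^{i\phi})\|^2$ satisfies*

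$$c\|\varepsilon\|^2\le\mathcal E\le C\|\varepsilon\|^2,\qquad c\|\varepsilon\|\le\|\nabla_\phi\mathcal E\|\le C\|\varepsilon\|,\qquad|\partial_\theta\mathcal E+\Gamma'(\theta)\cdot\nabla_\phi\mathcal E|\le C\|\varepsilon\|^2. \tag{6}$$

*Proof.* For $2<|p|<8$, the equation $5a+3b=p$ has exactly two solutions $(a,b)$, $(a',b')$ in unit complex numbers. We distinguish them by the sign of $\operatorname{Im}(a\bar b)\neq 0$. They depend smoothly on $p$ and are mirror images in the line $\mathbb Rp$. Moreover,

$$5a-3b'=16/\bar p .$$

Indeed, after a rotation we may assume $p>0$. Then $5a=s+ih$ and $3b'=s'+ih$ with $s+s'=p$ and $s^2-s'^2=16$.

Denote the arguments of $\rho$ by $\zeta$ and by $(a_l,b_l,a_l',b_l')_{l\in[3]},\xi$. Put

$$q_l=5a_l-3b_l',\qquad p_1=4+\zeta,\qquad p_2=4-\zeta,\qquad p_3=(q_1+q_2)/2 .$$

The seven entries of $\rho$ are

$$5a_l+3b_l-p_l,\qquad 5a_l'+3b_l'-p_l\quad(l\in[3]),\qquad \xi-16+4q_3 .$$

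For $\zeta=e^{i\theta}$, solve the first six equations successively, using the two solutions above for each $l$. This gives $q_{1,2}=16/(4\pm\bar\zeta)$ and $p_3=64/(16-\bar\zeta^2)$, so all $|p_l|$ lie in $[3,5]$. Then $q_3=4-\zeta^2/4$, and the last equation gives $\xi=\zeta^2$. Let $\Gamma(\theta)$ be a smooth choice of the arguments of these 13 unit numbers, with last entry $2\theta$.

The derivative of $\rho(e^{i\theta},e^{i\phi})$ in $\phi$ is injective at $\phi=\Gamma(\theta)$. To see this, note that each pair $(a_l,b_l)$ and $(a_l',b_l')$ is linearly independent over $\mathbb R$. So a vector in the kernel vanishes in the coordinates with $l=1,2$, then in those with $l=3$, and then in the last one.

Consequently, $\tilde{\mathcal E}(\theta,\varepsilon)=\mathcal E(\theta,\Gamma(\theta)+\varepsilon)$ is periodic in $\theta$, vanishes to second order at $\varepsilon=0$, and has a positive definite Hessian in $\varepsilon$ there. Taylor's theorem gives (6), because the last expression in (6) is $|\partial_\theta\tilde{\mathcal E}|$. $\square$

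*Proof of Theorem 3.* We use parameters $\beta\in[3/4,1)$ and $\gamma,\eta\in(0,1]$. The constants $c,C$ do not depend on them or on $n$ until $\beta$ and $\gamma$ are fixed in Step 3.

**Step 1: the instance.** Let $\Theta=(\theta_0,\phi_1,\dots,\phi_n)\in\mathbb R^{13n+1}$, and let $\theta_j$ be the last entry of $\phi_j\in\mathbb R^{13}$. We say that $\theta_0$ has level $0$ and that the entries of $\phi_j$ have level $j$. Let $Y$ be the diagonal matrix with entry $\beta^{j/2}$ at each coordinate of level $j$, and put $y_0=(\sum_{j=0}^n\beta^j)^{1/2}$. Define

$$r(\Theta)=\Big(\sqrt\eta\,(e^{i\theta_0}-1),\ \big(\beta^{j/2}\rho(e^{i\theta_{j-1}},e^{i\phi_j})\big)_{j\in[n]}\Big)\in\mathbb C^{7n+1},\qquad H=\tfrac12\|r\|^2 .$$

We can write $r=BYe^{i\Theta}+r_0$ with real $B$ and $r_0$. The matrix $B$ has bounded entries, and boundedly many of them are nonzero in each row and column. Hence $\|B\|\le C$. Also $\|r_0\|,\|r\|\le Cy_0$. So the real matrix $M$ given by

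$$M(v_0,v_1,v_2)=(Bv_1+r_0v_0/y_0,\ Bv_2+r_0v_0/y_0)$$

has norm at most $C$. For small $\gamma$, the matrix $Q=I-\gamma M^TM$ satisfies $\frac12I\preceq Q\preceq I$. Put

$$A=\begin{bmatrix}Q^{1/2}\\ \sqrt\gamma M\end{bmatrix},\qquad v(\Theta)=(y_0,Ye^{i\Theta},Ye^{-i\Theta}),\qquad \hat y=|v(\Theta)|,\qquad y=(\hat y,0).$$

Then $A^*A=I$, the matrix $A$ has size $(40n+5)\times(26n+3)$, and $Mv(\Theta)=(r,\bar r)$.

Let $\varepsilon_j=\phi_j-\Gamma(\theta_{j-1})$. If $\theta_0=0$ and all $\varepsilon_j=0$, then $x=v(\Theta)$ satisfies $Mx=0$ and $|Ax|=y$. So the data are noiseless.

Let $\Theta^0$ be given by $\theta_0=\pi/2$ and all $\varepsilon_j=0$, and start ER at $z^0=Q^{-1/2}v(\Theta^0)$. Then

$$\mathcal L_2(z^0)=\gamma\|MQ^{-1/2}v(\Theta^0)\|^2\le2\gamma\|Mv(\Theta^0)\|^2\le8\eta. \tag{7}$$

**Step 2: ER in terms of the angles.** For this instance, ER reads $z^{t+1}=Q^{1/2}\big(\hat y\circ\operatorname{sgn}(Q^{1/2}z^t)\big)$. We therefore compute $Qv(\Theta)$.

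Its first entry is $y_0-2\gamma r_0^T\operatorname{Re}(r)/y_0$, which is positive for small $\gamma$. Its third block is the conjugate of the second. The entries of the second block are

$$Y_{kk}e^{i\Theta_k}(1-\gamma h_k),\qquad h_k=\frac{(B^Tr)_k}{Y_{kk}e^{i\Theta_k}} .$$

A coordinate of level $j$ enters only the blocks $j$ and $j+1$ of $r$, so $|h_k|\le C$. Differentiating $H$ shows that $\operatorname{Im}h=g$, where $g:=Y^{-2}\nabla H$.

Take $\gamma$ so small that $\gamma|h_k|\le1/4$. Then $\arg(1-\gamma h_k)=-\gamma_k\operatorname{Im}h_k$ for some $\gamma_k\in[\gamma/2,2\gamma]$. By induction, $z^{t+1}=Q^{1/2}v(\Theta^t)$, where

$$\Theta^{t+1}=\Theta^t-\operatorname{diag}(\gamma^t_k)\,g(\Theta^t),\qquad\gamma_k^t\in[\gamma/2,2\gamma]. \tag{8}$$

Each angle moves by less than $\pi$ in one step, and therefore

$$\|z^{t+2}-z^{t+1}\|\ge\tfrac12\|Y(\Theta^{t+1}-\Theta^t)\|\ge\tfrac\gamma4\|Yg(\Theta^t)\|. \tag{9}$$

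**Step 3: the deviations $\varepsilon_j$ stay small.** Put

$$f_j=\nabla_\phi\mathcal E(\theta_{j-1},\phi_j),\qquad \tau_{j-1}=\partial_\theta\mathcal E(\theta_{j-1},\phi_j)\quad(j\in[n]),\qquad\tau_n=0 .$$

Let $\mathbf e$ be the last unit vector of $\mathbb R^{13}$. From now on, $g_j$ denotes the block of $g$ of level $j$, so that

$$g_0=\eta\sin\theta_0+\beta\tau_0,\qquad g_j=f_j+\beta\tau_j\mathbf e\quad(j\in[n]).$$

Call $\Theta$ *admissible* if $\|\varepsilon_j\|\le\varepsilon_*$ for all $j$. For admissible $\Theta$, (6) and $\Gamma'\cdot\mathbf e=2$ give

$$\|\varepsilon_j\|\le C(\|g_j\|+|\tau_j|),\qquad|\tau_{j-1}-2\beta\tau_j|\le C\|g_j\|+C\|\varepsilon_j\||\tau_j|. \tag{10}$$

Decrease $\varepsilon_*$ so that the last term is at most $|\tau_j|/4$. Since $2\beta\ge3/2$, we obtain

$$|\tau_j|\le\tfrac45|\tau_{j-1}|+C\|g_j\|,\qquad|\tau_0|\le\tfrac43(|g_0|+\eta).$$

Let $\|\cdot\|_p$ denote the $\ell^p$ norm of the sequence of block norms. Young's convolution inequality yields

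$$\|\tau\|_p+\|\varepsilon\|_p\le C(\|g\|_p+\eta),\qquad p=1,2. \tag{11}$$

Consider the unweighted sum $S(\Theta)=\sum_{j\in[n]}\mathcal E(\theta_{j-1},\phi_j)$. Its Hessian is banded with bounded entries, so it has norm at most $C$ everywhere. Its gradient has the blocks $\tau_0$ and $f_j+\tau_j\mathbf e$. For admissible $\Theta$, (6) and (11) imply

$$\|\nabla S-g\|\le(1-\beta)\|\tau\|+\eta\le C(1-\beta)\|g\|+C\eta,\qquad S\le C(\|g\|^2+\eta^2).$$

If $\Theta^t$ is admissible and $g=g(\Theta^t)$, then (8) gives

$$S(\Theta^{t+1})\le S(\Theta^t)-\tfrac\gamma2\|g\|^2+C\gamma\|g\|\big((1-\beta)\|g\|+\eta\big)+C\gamma^2\|g\|^2 .$$

Now fix $1-\beta$ and $\gamma$ as sufficiently small absolute constants. Then

$$S(\Theta^{t+1})\le S(\Theta^t)-\tfrac\gamma4\|g\|^2+C\gamma\eta^2\le(1-c\gamma)S(\Theta^t)+C\gamma\eta^2 .$$

Recall that $S(\Theta^0)=0$. If $\Theta^0,\dots,\Theta^t$ are admissible, it follows that $S(\Theta^t)\le C\eta^2$. By (6), both $\|\varepsilon\|$ and $\|g\|$ are then at most $C\eta$ at $\Theta^t$. By (8), $\|\varepsilon\|\le C\eta$ at $\Theta^{t+1}$ as well.

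Hence there is an absolute constant $\eta_0>0$ such that, for $\eta\le\eta_0$, all $\Theta^t$ are admissible and satisfy $\|\varepsilon\|\le C\eta$. Since $\beta$ is now fixed, we also have $\|y\|\le C$.

**Step 4: the first angle moves slowly.** Put $\Lambda=(4\beta)^{n/2}$. Assume for the moment that $T\ge\Lambda^2$, and choose $\eta=\eta_0\Lambda^2/T$. By (5), (7), (9) and the Cauchy–Schwarz inequality,

$$\beta^{n/2}|\theta_n^t-\theta_n^0|\le C\sqrt{T\eta}=C\sqrt{\eta_0}\,\Lambda\qquad(0\le t\le T).$$

The difference $\theta_j-2\theta_{j-1}$ is the last entry of $\varepsilon_j$. Therefore $|\theta_0^t-2^{-n}\theta_n^t|\le C\eta$, and so $|\theta_0^t-\pi/2|\le C\sqrt{\eta_0}$. After decreasing $\eta_0$, we have $\sin\theta_0^t\ge1/2$ for $0\le t\le T$.

**Step 5: no step is too short.** We claim that

$$\|Yg(\Theta^t)\|\ge c\eta/\Lambda\qquad(0\le t\le T). \tag{12}$$

We may assume $\|Yg\|\le1/\Lambda$. Then $\|g_j\|\le(2\beta)^{-n}\le(2/3)^n$ for all $j$. So $\|g\|_1\le C$, and (11) gives $\|\varepsilon\|_1\le C$.

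Now use (10) in the opposite direction:

$$|\tau_{j-1}|\le2\beta(1+C\|\varepsilon_j\|)|\tau_j|+C\|g_j\| .$$

Starting from $\tau_n=0$, we find

$$|\tau_0|\le Ce^{C\|\varepsilon\|_1}\sum_{j=1}^n(2\beta)^j\|g_j\|\le C\Big(\sum_{j=1}^n(4\beta)^j\Big)^{1/2}\|Yg\|\le C\Lambda\|Yg\| .$$

Thus $\eta/2\le\eta\sin\theta_0\le|g_0|+|\tau_0|\le C\Lambda\|Yg\|$, which proves (12).

Take $z^1$ as the new initial guess. By (5), (7), (9) and (12), we have an instance with

$$\min_{0\le t\le T}\|z^{t+1}-z^t\|^2\ge c\frac{\Lambda^2}{T^2},\qquad\mathcal L_2(z^0)\le C\frac{\Lambda^2}T,\qquad\|y\|\le C .$$

**Step 6: general $T$, $m$ and $d$.** It suffices to treat $T\ge4$. Carry out the construction with the largest $n'\in[n]$ for which $(4\beta)^{n'}\le T$. Then $\Lambda^2=(4\beta)^{n'}\ge\min\{3^n,T/4\}$, and the claimed inequality follows. To reach the size $m\times d$, take the direct sum of $A$ with an identity matrix and append zero rows. Extend $x$, $y$ and $z^0$ by zeros. This does not change the steps. $\square$

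**Remark 10.** In this example, $(Az^t)_k\ne0$ whenever $y_k>0$. So any finite number of iterates depends continuously on $(A,y,z^0)$ at the example. With a smaller $c$, the inequality of Theorem 3 therefore persists in a neighbourhood, which contains generic matrices and strictly positive data.

### 4.4 Proof of Theorem 5

With many measurements available, we can multiply an angle by a large integer using a single unknown. Put $n=d-1$ and $k=\lfloor m/(2d)\rfloor-1$. Then $k\ge2$ and $k\ge m/(4d)$. For $\theta=(\theta_0,\dots,\theta_n)$, let $\alpha_j=\theta_j-\theta_0$ and

$$H_0(\theta)=\eta\cos\alpha_1+\sum_{j=1}^{n-1}\cos(\alpha_{j+1}-k\alpha_j),$$

where $\eta>0$ is a small absolute constant.

**Step 1: a slow flow.** Run the flow $\dot\theta=\nabla H_0(\theta)$ from a point with $\alpha_j=k^{j-1}\pi/2$, over the time interval $[0,\tau]$ with $\tau=k^{2n-2}$.

Along the flow, $n-1\le H_0\le n-1+\eta$. By continuity, this gives $|\alpha_{j+1}-k\alpha_j|\le C\sqrt\eta$, and hence $|\alpha_1-k^{1-n}\alpha_n|\le C\sqrt\eta$. It also gives $\int_0^\tau\|\dot\theta\|^2\le\eta$, so $\alpha_n$ moves by at most $\sqrt{2\eta}\,k^{n-1}$. Thus $\sin\alpha_1\ge1/2$ on $[0,\tau]$ if $\eta$ is small.

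The derivative of $H_0$ along the vector $(0,1,k,\dots,k^{n-1})$ is $-\eta\sin\alpha_1$. This vector has norm at most $2k^{n-1}$. Hence

$$\|\nabla H_0\|\ge\eta/(4k^{n-1})\quad\text{along the flow on }[0,\tau].$$

**Step 2: approximation by amplitudes.** Let $\sigma=\pm1$ be the sign of $\binom{1/2}k$. As $s\to0^+$,

$$\sum_{\omega^{2k+1}=1}\big|1+s\omega e^{i\alpha}+\sigma s^k\omega^ke^{i\alpha'}\big|=\kappa(s)+(2k+1)\Big|\tbinom{1/2}k\Big|s^{2k}\cos(\alpha'-k\alpha)+\mathcal O(s^{2k+1}) \tag{13}$$

in $C^1(\mathbb T^2)$, where $\kappa(s)$ does not depend on the angles.

To verify this, expand $|1+v|=(1+v)^{1/2}(1+\bar v)^{1/2}$. The frequency $e^{i(a\alpha+b\alpha')}$ carries the factor $\omega^{a+kb}$ and has order at least $|a|+k|b|$ in $s$. Up to order $2k$ we have $|a+kb|\le2k$, so summation over $\omega$ leaves only terms with $a+kb=0$. These are the constant terms and the frequencies $(a,b)=\pm(k,-1)$. In each summand, the latter have the leading coefficient $\frac\sigma2\binom{1/2}ks^{2k}$. This proves (13).

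Similarly, $s^{-1}|1+se^{i\alpha}|=s^{-1}+\cos\alpha+\mathcal O(s)$ in $C^1$.

With $(\alpha,\alpha')=(\alpha_j,\alpha_{j+1})$, each summand in (13) is the modulus of a linear form in $e^{i\theta}$. After scaling these forms, we obtain a matrix $G$ with $(2k+1)(d-2)+1$ rows and the following properties. No entry of $Ge^{i\theta}$ vanishes for any $\theta$, and the gradient of

$$H(\theta)=\sum_l|(Ge^{i\theta})_l|$$

is uniformly as close to $\nabla H_0$ as we wish. By Gronwall's inequality, we can fix $G$ so that the flow $\theta(\cdot)$ of $\nabla H$ from the same starting point satisfies

$$\|\nabla H\|\ge\eta/(8k^{n-1})\quad\text{on }[0,\tau]. \tag{14}$$

**Step 3: ER follows the flow.** Put $h=\tau/(T+1)$ and

$$A=\begin{bmatrix}I\\h^{2/3}G\end{bmatrix},\qquad y=(\mathbf 1,h^{1/3}\mathbf 1),\qquad z^0=e^{i\theta(0)},$$

where $\mathbf 1$ denotes a vector of ones. The matrix has at most $(2k+2)d\le m$ rows, and we pad $A$ and $y$ with zeros. Here ER reads

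$$z^{t+1}=(I+h^{4/3}G^*G)^{-1}\big(\operatorname{sgn}z^t+hG^*\operatorname{sgn}(Gz^t)\big).$$

Write $\operatorname{sgn}z^t=e^{i\theta^t}$, and note that $\nabla H(\theta)=\operatorname{Im}\big(e^{-i\theta}\circ G^*\operatorname{sgn}(Ge^{i\theta})\big)$. Uniformly in $t$, with implied constants depending on $G$,

$$|z^t|=\mathbf 1+\mathcal O(h),\qquad\theta^{t+1}=\theta^t+h\nabla H(\theta^t)+\mathcal O(h^{4/3}).$$

This is Euler's method with a local error $o(h)$. So $\max_{t\le T}\|\theta^t-\theta(th)\|\to0$ as $T\to\infty$, and (14) gives

$$\min_{0\le t\le T}\|z^{t+1}-z^t\|\ge(1-o(1))\frac{h\eta}{8k^{n-1}}=(1-o(1))\frac{\eta k^{d-2}}{8T}.$$

Since $\sigma_d(A)\ge1$ and $\|y\|^2\to d$, the theorem follows. $\square$

## 5 Conclusion

For injective matrices and nonnegative data, we improved the $T^{-1}$ guarantee for Error Reduction to an explicit $T^{-2}$ guarantee, and we bounded the path length of Amplitude Flow in the same way. For $m\ge2d$ proportional to $d\ge29$, the worst-case rate of Error Reduction is now known for all $T$, up to a constant factor and the base of the exponential.

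Three questions remain open. The first is the exact base. The second is whether the logarithms in (3) can be removed. The third concerns ptychography: the upper bounds apply to injective ptychographic matrices, but our slow examples are not of this form, so better constants may hold for that class.
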